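\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathsf{A}}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Capacity Results for the Gaussian Two-way Diamond Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two terminals that exchange messages through two half-duplex Gaussian relays, with a fixed schedule and a power constraint in each state. The terminals may adapt their transmissions to what they have received. First, we add to the cut-set bound of Prathyusha, Bhashyam and Thangaraj an inequality that couples the two rates. For an open set of SNR exponents, it keeps the capacity region a constant distance from the cut-set bound at high SNR. We then consider channels in which each terminal has a strong link to a different relay, and propose two protocols in which the terminals help the relays decode earlier blocks. The first achieves the exact sum capacity at finite SNR whenever each strong link has at least twice the total capacity of the two weak links. The second achieves the entire capacity region within a vanishing gap when the weak SNRs and the strong-to-weak SNR ratios tend to infinity, with the four link capacities of the same order. As a consequence, the sum capacity is determined within a vanishing gap for all distinct positive SNR exponents.
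\end{abstract}

\section{Introduction}
In the diamond channel, a source reaches its destination through two relays that do not hear each other. For half-duplex Gaussian nodes and one-way traffic, the capacity is known within a constant gap, and exactly when the link capacities satisfy one algebraic equation \cite{Bagheri}. For two-way traffic through one relay, lattice codes come within half a bit of capacity, and the gap vanishes at high SNR \cite{Nam}.

The half-duplex two-way diamond channel was studied by Prathyusha, Bhashyam and Thangaraj \cite{PBT}. Their main theorem is a cut-set outer bound. They compared it numerically with protocols based on compute-and-forward \cite{Nazer}, and suggested that closing the gap would require the state in which both relays hear both terminals. For the full-duplex network, \cite{AAW} gives the capacity region of the linear deterministic model and a four-bit approximation for a symmetric Gaussian case. Noisy network coding approximates the capacity of Gaussian multicast networks, including half-duplex ones, within a constant gap \cite{Lim,Cardone}. We know of no earlier exact or vanishing-gap characterization of the two-way region for an open set of diamond channels.

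In this paper, we improve the result of \cite{PBT} from both sides. Let $a_i$ and $b_i$ be the capacities of the links from the terminals $A$ and $B$ to relay $R_i$.
\begin{itemize}
\item Theorem~\ref{outer} adds a new constraint to the outer bound. For an open set of SNR exponents in which one relay is the better one for both terminals, the improvement does not vanish at high SNR (Corollary~\ref{loose}).
\item If $\min(a_1,b_2)\ge2(a_2+b_1)$, the sum capacity is exactly $a_2+b_1$, and it is achieved with equal rates (Theorem~\ref{exact}).
\item If $a_2$, $b_1$ and $\min(a_1,b_2)-\max(a_2,b_1)$ tend to infinity, and the ratios of the four capacities stay bounded, the bound of \cite{PBT} is the whole capacity region up to a vanishing gap (Theorem~\ref{asym}).
\item For all distinct positive SNR exponents, the sum capacity is found up to a vanishing gap (Corollary~\ref{sum}).
\end{itemize}

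The outer bound rests on the principle that a relay which does not decode must forward noise. This principle gives converses for one-way relay channels \cite{WO,EGN} and for diamond channels with noiseless relay links \cite{KU,WOPS,GLL}. Here there are two flows and adaptive terminals, which we handle with auxiliary receivers, an idea taken from \cite{GN}, and the sharp Young inequality.

The protocols use feedback from a destination to a relay, which goes back to \cite{CEG}; see \cite{Lai} for feedback over the wireless channel itself and \cite{Wu} for rate-limited feedback in relay networks. Superimposing feedback on fresh data and decoding retrospectively is known for deterministic two-way interference channels \cite{Suh}. We also use the additivity of syndromes \cite{KM} and broadcasting with side information \cite{Tuncel}. The new step in Theorem~\ref{asym} is to put the syndrome of a relay's noiseless signal into the leading digits of the next block. The relay uses it to remove its noise, while for the other terminal it is fresh information.

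\section{Two-way Gaussian Diamond Channel}
The links are reciprocal, with nonzero real gains $h_{ai}$ between $A$ and $R_i$ and $h_{bi}$ between $B$ and $R_i$. A listening node receives the corresponding one of
\[
Y_i=h_{ai}X_A+h_{bi}X_B+Z_i,\quad
Y_A=h_{a1}X_1+h_{a2}X_2+Z_A,\quad
Y_B=h_{b1}X_1+h_{b2}X_2+Z_B,
\]
and its own input is zero. The noises are independent standard Gaussians. Put $\gamma_{ai}=h_{ai}^2$, $\gamma_{bi}=h_{bi}^2$, $C(\gamma)=\frac12\log(1+\gamma)$, $a_i=C(\gamma_{ai})$ and $b_i=C(\gamma_{bi})$. Logarithms are to base 2. Signals are real; for the complex signals of \cite{PBT}, all rates double.

As in the bound of \cite{PBT}, the sequence of states is fixed in advance, and each node has average power at most 1 in each state. A node's input may depend on its message, if any, and on its past outputs. The messages $M_A$ and $M_B$ have rates $R_a$ and $R_b$. The capacity region $\mathcal C$ is the closure of the set of pairs achievable with vanishing average error probability. Every state can be simulated by one of the following six, numbered as in \cite{PBT}.
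\begin{center}
\begin{tabular}{ll}
State 1: $A\to R_1$, $R_2\to B$ & State 6: $B\to R_2$, $R_1\to A$\\
State 2: $A\to R_2$, $R_1\to B$ & State 5: $B\to R_1$, $R_2\to A$\\
State 14: $A,B\to R_1,R_2$ & State 13: $R_1,R_2\to A,B$
\end{tabular}
\end{center}
A schedule $\mu$ assigns the fraction $\mu_s$ of time to state $s$. The \emph{mirror image} of a statement is obtained by exchanging $A\leftrightarrow B$ and $R_1\leftrightarrow R_2$, and hence the states $1\leftrightarrow6$ and $2\leftrightarrow5$. Define
\begin{align*}
\cA_0&=\mu_{14}C(\gamma_{a1}+\gamma_{a2})+\mu_1a_1+\mu_2a_2,\\
\cA_1&=\mu_{14}a_2+\mu_{13}b_1+\mu_2(a_2+b_1),\\
\cA_2&=\mu_{14}a_1+\mu_{13}b_2+\mu_1(a_1+b_2),\\
\cA_3&=\mu_{13}C(\gamma_b)+\mu_1b_2+\mu_2b_1,\qquad \gamma_b=(|h_{b1}|+|h_{b2}|)^2,
\end{align*}
and let $\cB_j$ be the mirror image of $\cA_j$. Theorem 1 of \cite{PBT} states that $\mathcal C\subseteq\mathcal O$, where $\mathcal O$ consists of the nonnegative pairs that satisfy, for some schedule,
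\begin{equation}\label{cut}
R_a\le\min_j\cA_j,\qquad R_b\le\min_j\cB_j .
\end{equation}
The \emph{gap} of a channel is the least $g\ge0$ such that $((R_a-g)^+,(R_b-g)^+)\in\mathcal C$ for all $(R_a,R_b)\in\mathcal O$.

\section{Capacity Region Outer Bound}
Let $\Gamma=\frac32\log\frac43\approx0.62$. We use the entropic form of the sharp Young inequality \cite{Beckner,CC}. For real random variables with finite variances and finite joint differential entropy, it states that $3h(X,Y)\le2[h(X)+h(Y)+h(X+Y)]-\Gamma$. Equivalently,
\begin{equation}\label{young}
I(X;Y)+I(X;X+Y)+I(Y;X+Y)\ge\Gamma .
\end{equation}

\begin{theorem}\label{outer}
Let $\lambda=\max(\gamma_{a2}/\gamma_{a1},\gamma_{b2}/\gamma_{b1})$ and $\eta=6C(\sqrt{2\lambda})+C(1/\gamma_{a2})$. Every pair in $\mathcal C$ satisfies, for some schedule, both (\ref{cut}) and
\begin{equation}\label{new}
3R_a+2R_b\le \cA_0+\cA_1+\cA_3+2\cB_0-\mu_{14}(\Gamma-\eta)+\mu_{13}\log(1+\sqrt\lambda).
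\end{equation}
\end{theorem}
\begin{IEEEproof}
Take a code of length $n$ with $n_s=n\mu_s$ slots in state $s$. Its schedule satisfies (\ref{cut}) by the proof in \cite{PBT}. We omit the vanishing terms from Fano's inequality, and pass to a convergent subsequence of schedules at the end. Put $h_0=\frac12\log2\pi e$ and $\nu^2=\sqrt{\lambda/2}$.

In state 14, define the auxiliary outputs
\[
F_t=h_{a2}X_{A,t}+\nu Z'_t,\qquad G_t=h_{b2}X_{B,t}+\nu Z''_t,
\]
with new independent standard Gaussian noises. Set $F_t=Y_{2,t}$ in state 2, $G_t=Y_{2,t}$ in state 6, and $U_t=Y_{B,t}$ in state 1. A symbol without a time index denotes the whole sequence. Let $J$ be the set of slots in states 14 and 2. Let $\cF_t$ consist of the values of $Y_1,Y_2,F,G,Z_A,Z_B$ before time $t$; it determines all earlier outputs. The maximum entropies of $F$ and $G$ are
\[
h_F=n_{14}\big(h_0+\tfrac12\log(\gamma_{a2}+\nu^2)\big)+n_2(h_0+a_2),\qquad
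h_G=n_{14}\big(h_0+\tfrac12\log(\gamma_{b2}+\nu^2)\big)+n_6(h_0+b_2).
\]

\emph{Source cuts.} Expand $nR_a\le I(M_A;\cF_{n+1}|M_B)$ in time. State 1 contributes at most $n_1a_1$, and states 5, 6 and 13 contribute nothing. A slot in state 2 contributes $h(F_t|\cF_t,M_B)-h_0$. A slot in state 14 contributes
\[
h(F_t|\cF_t,M_B)-h_0-\log\nu+I(X_{A,t};Y_{1,t},Y_{2,t}|F_t,\cF_t,M_B).
\]
By linear estimation of $X_{A,t}$ from $F_t$, the last term is at most $C\big((\gamma_{a1}+\gamma_{a2})p/(1+p\gamma_{a2}/\nu^2)\big)$, where $p=\mathbb EX_{A,t}^2$. This is concave and increasing in $p$. At $p=1$ it equals $C(\gamma_{a1}+\gamma_{a2}+\gamma_{a2}/\nu^2)-C(\gamma_{a2}/\nu^2)$. Summing, and arguing in the same way for $B$, we get
\begin{equation}\label{src}
\sum_t h(F_t|\cF_t,M_B)\ge h_F-n\sigma_a,\qquad
\sum_t h(G_t|\cF_t,M_A)\ge h_G-n\sigma_b,
\end{equation}
where $\sigma_a=\cA_0-R_a+\mu_{14}C(\lambda/\nu^2)$ and $\sigma_b=\cB_0-R_b+\mu_{14}C(\lambda/\nu^2)$.

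\emph{Destination cut.} Let $\Theta$ consist of $M_B$ and all noises except $Z_B$ and $Z_2^J$. For $t\in J$, define
\[
e_t=h(Z_{2,t}|M_A,\Theta,Y_B,Z_2^{J\cap[1,t)})\le h_0,\qquad
nr=\sum_{t\in J}(h_0-e_t)=I(Z_2^J;Y_B|M_A,\Theta).
\]
Then $n(R_a+r)\le I(M_A,Z_2^J;Y_B|\Theta)=\sum_t[h(Y_{B,t}|Y_B^{t-1},\Theta)-h_0]$. Bounding all the terms by maximum entropy, or only those of states 13 and 2, gives
\begin{equation}\label{dst}
r\le\cA_3-R_a,\qquad
\sum_t h(U_t|Y_B^{t-1},\Theta)\ge n_1h_0+n(R_a+r)-n_{13}C(\gamma_b)-n_2b_1 .
\end{equation}

\emph{Entropies at $R_2$.} Let $O=(Y_2^J,G,U)$, and apply the chain rule in time. The past of $O$ determines $X_{2,t}$, so each $U_t$ contributes $h_0$. In state 14, we use the variances of $G_t$ and $Y_{2,t}-G_t$. This gives
\begin{equation}\label{hO}
h(O)\le h_G+(n_1+|J|)h_0+n_{14}C(\gamma_{a2}+\nu^2)+n_2a_2 .
\end{equation}
For a lower bound, note that in state 14
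\[
h(F_t,G_t,Y_{2,t}|\cF_t)\ge h(G_t|\cF_t,M_A)+h(F_t|\cF_t,M_B)+h_0 .
\]
Indeed, given $(\cF_t,M_B)$, the variable $G_t$ is a constant plus independent noise. Write $F^{(14)}$ for the part of $F$ in state 14. By (\ref{src}), $h(O,F^{(14)})\ge h_F+h_G+(n_1+n_{14})h_0-n(\sigma_a+\sigma_b)$. Subtracting (\ref{hO}) yields
\begin{equation}\label{e1}
h(F^{(14)}|O)\ge n_{14}\big(h_0-C(1/\gamma_{a2})\big)-n(\sigma_a+\sigma_b).
\end{equation}
The pair $(Y_B^{t-1},\Theta)$ determines the past of $(G,U)$, and so does $\cF_t$. Hence
\[
h(G,U)\ge h_G-n\sigma_b+\sum_th(U_t|Y_B^{t-1},\Theta).
\]
Together with (\ref{dst}) and (\ref{hO}), this gives
\begin{equation}\label{e2}
h(Y_2^J|G,U)-\sum_{t\in J}e_t\le n(\cA_1-R_a+\sigma_b)+n_{14}C(\nu^2)+n_{13}\log(1+\sqrt\lambda).
\end{equation}

\emph{Applying Young's inequality.} For $t\in J$, let $W_t=(G,U,Y_2^{J\cap[1,t)})$. In state 14, put $\hat Y_t=Y_{2,t}-G_t$ and $\hat Z_t=\hat Y_t-F_t$. The variance of $\hat Z_t$ is $1+2\nu^2$. The conditioning in $e_t$ determines $W_t$, $X_{A,t}$ and $X_{B,t}$, and in state 14 also $F_t$. Therefore $h(Y_{2,t}|W_t)\ge e_t$ for all $t\in J$, and $h(\hat Y_t|F_t,W_t)\ge e_t$ in state 14. Summing over the slots of state 14,
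\begin{align*}
\sum I(F_t;\hat Y_t|W_t)&\le h(Y_2^J|G,U)-\sum_{t\in J}e_t,\\
\sum I(F_t;\hat Z_t|W_t)&\le n_{14}C(2\nu^2)+nr,\\
\sum I(\hat Z_t;\hat Y_t|W_t)&\le n_{14}\big(h_0+C(2\nu^2)\big)-h(F^{(14)}|O).
\end{align*}
By (\ref{young}), applied conditionally on $W_t$, the left sides add up to at least $n_{14}\Gamma$. Insert (\ref{e2}), (\ref{dst}) and (\ref{e1}). Since $2\nu^2=\lambda/\nu^2=\sqrt{2\lambda}$, the result is (\ref{new}).
\end{IEEEproof}

The new constraint is linear in $\mu$, so the bound is still computed by linear programming.

\section{Proposed Protocols and Achievable Rates}
Both protocols work in frames of $m$ slots, each beginning with state 14. They are described with random codebooks and common randomness, which are fixed at the end in the usual way. Inputs have variance slightly below 1. A node that would exceed its power budget falls silent, an event of vanishing probability.

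\subsection{Forwarding phase}
Define
\[
c_1=(\mu_{13}+\mu_2)b_1,\qquad c_2=(\mu_{13}+\mu_1)b_2,\qquad
c_{12}=\mu_{13}C(\gamma_{b1}+\gamma_{b2})+\mu_1b_2+\mu_2b_1 .
\]
\begin{lemma}\label{fwd}
Let $R_i$ hold a discrete variable $W_i$. Suppose that $B$ knows a list that contains $(W_1,W_2)$ with probability tending to one. Suppose the list has at most $2^{mr_{12}}$ pairs, at most $2^{mr_1}$ with any given second entry, and at most $2^{mr_2}$ with any given first entry. If $r_1<c_1$, $r_2<c_2$, $r_{12}<c_{12}$, and the mirror conditions hold at $A$, then both terminals can decode $(W_1,W_2)$ in one frame as $m\to\infty$.
\end{lemma}
\begin{IEEEproof}
Each relay assigns an independent Gaussian codeword, covering its transmit slots, to each value of $W_i$. Terminal $B$ searches its list for a pair that is jointly typical with its output. A pair that is wrong only in the first entry, only in the second, or in both, passes the test with probability at most $2^{-m(c-o(1))}$, with $c=c_1$, $c_2$ or $c_{12}$ respectively. The union bound applies, and likewise at $A$.
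\end{IEEEproof}

\subsection{Decode-and-forward with feedback}
\begin{theorem}\label{exact}
Let $w=a_2+b_1$ and $s=\min(a_1,b_2)$, and suppose that $s\ge2w$. Then the sum capacity equals $w$. Every pair with $R_a+R_b=w$ and $\min(R_a,R_b)\ge w^2/s$ lies in $\mathcal C$. In particular, the symmetric capacity is $w/2$, and the gap is at most $w^2/s$.
\end{theorem}
\begin{IEEEproof}
The converse is $R_a+R_b\le\cA_1+\cB_1\le w$.

For achievability, take $\mu_{13}=\mu_{14}=\tau=w/s$ and $\mu_2+\mu_5=1-2\tau$. In frame $t$, the terminals have three new messages each, with rates just below the following:
\[
\alpha_t:\tau a_2,\quad \alpha'_t:(\tau+\mu_2)b_1,\quad \alpha''_t:\mu_2a_2;\qquad
\beta_t:\tau b_1,\quad \beta'_t:(\tau+\mu_5)a_2,\quad \beta''_t:\mu_5b_1 .
\]
In state 14, $A$ sends a Gaussian codeword indexed by $(\alpha_t,\alpha'_t,\beta'_{t-1})$, and $B$ sends one indexed by $(\beta_t,\beta'_t,\alpha'_{t-1})$. The last index is a message of the other terminal, decoded in the previous frame.

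Relay $R_1$ decodes the codeword of $A$, treating $B$ as noise. This is possible because the rate of that codeword plus $\tau b_1$ is at most
\[
2\tau w+\mu_2b_1+\mu_5a_2\le w\le\tau C(\gamma_{a1}+\gamma_{b1})
=\tau C\Big(\frac{\gamma_{a1}}{1+\gamma_{b1}}\Big)+\tau b_1 .
\]
The relay now returns to frame $t-1$ and cancels the signal of $A$. It has just learned $\beta'_{t-1}$, and it already knows $\alpha'_{t-2}$. The only unknown index of $B$'s codeword is $\beta_{t-1}$, which it decodes at the full rate $\tau b_1$. Relay $R_2$ acts in the mirror fashion. The messages $\alpha''_t$ and $\beta''_t$ go directly to $R_2$ and $R_1$ in states 2 and 5.

In frame $t$, the relays forward $W_1=(\alpha'_t,\beta_{t-1},\beta''_{t-1})$ and $W_2=(\beta'_t,\alpha_{t-1},\alpha''_{t-1})$. Terminal $B$ knows all the $\beta$'s, so
\[
r_1<(\tau+\mu_2)b_1=c_1,\qquad r_2\le r_{12}<(\tau+\mu_2)w\le\tau b_2\le\min(c_2,c_{12}).
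\]
The mirror conditions hold as well, and Lemma~\ref{fwd} applies. Over many frames, the rates approach $R_a=(\tau+\mu_2)w$ and $R_b=(\tau+\mu_5)w$, which cover the stated segment. Finally, any pair with sum at most $w$ is dominated by a point of this segment once $w^2/s$ is subtracted from each rate.
\end{IEEEproof}

\subsection{Compute-and-forward with feedback}
The previous protocol spends rate on feedback and makes the relays decode individual messages. The next one avoids both costs.

\begin{theorem}\label{asym}
Consider a sequence of channels such that
\[
\gamma_{a2}\to\infty,\qquad\gamma_{b1}\to\infty,\qquad
\frac{\min(\gamma_{a1},\gamma_{b2})}{\max(\gamma_{a2},\gamma_{b1})}\to\infty,
\]
and the ratios of $a_1,a_2,b_1,b_2$ are bounded. Then the gap tends to zero.
\end{theorem}

The proof occupies the rest of this section. Every step has a mirror image, which is carried out at the same time. The notation $o(1)$ refers to the sequence of channels.

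\subsubsection{Allocation of rates}
Take a pair in $\mathcal O$. After reducing both rates by $o(1)$, it satisfies
\begin{equation}\label{red}
R_a\le\cA_0':=(\mu_{14}+\mu_1)a_1+\mu_2a_2,\qquad
R_a\le\cA_1=(\mu_{14}+\mu_2)a_2+c_1,\qquad
R_a\le c_2+\mu_2b_1,
\end{equation}
and the mirror constraints. Note that $c_2+\mu_2b_1\le c_{12}$. Put $z_*=\min(a_1-a_2,\,a_2b_1/b_2)$, which tends to infinity.

\begin{lemma}\label{alloc}
There are a schedule satisfying (\ref{red}) and numbers $f\in[0,\mu_{14}]$, $y\in[fz_*,f(a_1-a_2)]$, $x_1\in[0,\mu_1a_1]$, $x_2\in[0,\mu_2a_2]$ such that
\[
R_a=fa_2+y+x_1+x_2,\qquad y+x_1\le c_1,\qquad fa_2+x_2\le c_2 .
\]
The mirror statement holds with the same schedule.
\end{lemma}
\begin{IEEEproof}
Among the schedules satisfying (\ref{red}) and its mirror image, choose one that maximizes $\mu_{13}-\mu_2-\mu_5$. Moving time from state 2 to state 1 can violate only the constraint $\cA_1$. Moving time from state 1 to state 13 can violate only the constraint $\cA_0'$. Hence $\mu_2=0$ or $R_a=\cA_1$, and also $\mu_1=0$ or $R_a=\cA_0'$.

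Set $x_1=\mu_1a_1$ and $x_2=\mu_2a_2$. If $R_a=\cA_0'$, take $f=\mu_{14}$ and $y=f(a_1-a_2)$. Otherwise $\mu_1=0$. In that case put $R'=R_a-x_2\ge0$ and
\[
f=\max\{(R'-c_1)/a_2,\;R'/a_1\}\le\mu_{14},\qquad
y=R'-fa_2=\min\{c_1,\,R'(1-a_2/a_1)\}.
\]
In both cases $y\le f(a_1-a_2)$ and $y+x_1\le c_1$, and the latter is an equality if $R_a=\cA_1$. Thus $y+x_1\ge\mu_2b_1$, and the last constraint in (\ref{red}) gives $fa_2+x_2\le c_2$. Finally, either $y=f(a_1-a_2)$, or $\mu_1=0$ and $y=c_1$. In the second case $fa_2\le\mu_{13}b_2\le yb_2/b_1$. So $y\ge fz_*$.
\end{IEEEproof}

Terminal $A$ sends independent packets of rates just below $x_1$ and $x_2$ directly to the relays in states 1 and 2. It remains to carry the rate $fa_2+y$ through state 14.

\subsubsection{Signals in state 14}
Fix a small $\delta>0$, a prime $q\in[\delta^{-2},2\delta^{-2}]$ and a block length $n$. Put
\[
\kappa=\log(\sqrt{2\pi e}/\delta),\qquad k=\lceil n(\kappa+4\delta)/\log q\rceil<n .
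\]
We write $\epsilon$ for any quantity that vanishes when we let first $n\to\infty$, then the channel index tend to infinity, and then $\delta\to0$. Constants in $O(\cdot)$ may depend on $\delta$, unless stated otherwise. Let $[x]$ be the integer nearest to $x/\delta$. We repeatedly use the bound $H(K)\le\frac12\log2\pi e(\mathbb EK^2+\frac1{12})$ for an integer variable $K$, and the fact that $H(K)\to0$ when $\mathbb EK^2\to0$.

Cut the state-14 slots of each frame into blocks of length $n$. The $j$th blocks of successive frames form a \emph{thread}, and different threads are run independently. With $\rho=\delta/|h_{a2}|$, each symbol of $A$ has the form
\[
X_A=\rho\big(\lfloor(1-2\rho)G/\rho\rfloor+U\big),
\]
where $G$ is standard Gaussian and $U$ is independent and uniform on $[0,1)$. Then $\mathbb EX_A^2<1$, $h(X_A)\ge h((1-2\rho)G)$, and $X_A-G\to0$ in $L^2$. Moreover, $h_{a2}X_A/\delta$ is uniform modulo 1. The \emph{label} of the symbol is $\lfloor q\Phi(G)\rfloor$, where $\Phi$ is the Gaussian distribution function; it is uniform on $\mathbb F_q$. Let $T_A\in\mathbb F_q^k$ be the labels of the first $k$ symbols of a block.

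Put $\xi_1=h_{a2}/h_{a1}$ and $\xi_2=h_{b1}/h_{b2}$, which tend to zero. Define, symbol by symbol,
\begin{gather*}
K_1=[\xi_1Y_1],\qquad K_2=[\xi_2Y_2],\qquad
K_A=[(1-\xi_1\xi_2)h_{a1}X_A],\qquad K_B=[(1-\xi_1\xi_2)h_{b2}X_B],\\
V_1=K_A+K_2,\qquad V_2=K_B+K_1 .
\end{gather*}
Substituting for $Y_2$ gives
\begin{equation}\label{V}
|\delta V_1-(h_{a1}X_A+h_{b1}X_B+\xi_2Z_2)|\le\delta .
\end{equation}
So $V_1$ is essentially the noiseless signal at $R_1$. The difference $E_1=[Y_1]-V_1$ satisfies $|\delta E_1-Z_1+\xi_2Z_2|\le3\delta/2$, whence $H(E_1)\le\kappa+3\delta$ for all late channels. Let $\bar E_1$ be the residue of $E_1$ modulo $q$ of least absolute value.

By linear source coding over $\mathbb F_q$, there is a full-rank $k\times n$ matrix $\mH$ such that each i.i.d.\ block $\bar E_i$ is recovered from $\mH\bar E_i$ with error probability vanishing as $n\to\infty$. After permuting coordinates and performing row operations, its first $k$ columns form the identity. For $v\in\mathbb Z^n$, put
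\[
Q(v)=(\lfloor v_1/q\rfloor,\dots,\lfloor v_k/q\rfloor,v_{k+1},\dots,v_n).
\]
The pair $(Q(v),\mH v)$ determines $v$. From now on the signal symbols denote whole blocks, except where we work per symbol, and a superscript denotes the frame. A thread runs as follows.
\begin{enumerate}
\item In frame $t$, relay $R_i$ forwards the syndrome $P_i^t=\mH K_i^t$, and both terminals decode it.
\item Terminal $A$ computes $\mH V_1^t=\mH K_A^t+P_2^t$. It sets
\[
T_A^{t+1}=\mH V_1^t+D^{t+1},
\]
where $D^{t+1}$ is a new uniform vector in $\mathbb F_q^k$ known to all nodes, and $T_A^1=D^1$. It generates $X_A^{t+1}$ conditionally on these labels, using new independent uniform draws.
\item Relay $R_1$ recovers $T_A^{t+1}$ from $Y_1^{t+1}$ and a short side message described below. It thus learns $\mH\bar E_1^t=\mH[Y_1^t]-\mH V_1^t$. It decodes an estimate $\hat E_1^t$ of $\bar E_1^t$, and forwards $Q_1^t=Q([Y_1^t]-\hat E_1^t)$ in frame $t+1$.
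\end{enumerate}
We analyze the process in which the labels and the forwarded variables are received correctly. The actual process will agree with it with probability tending to one as $m\to\infty$. Because of the dithers $D^t$, every block consists of i.i.d.\ symbols with $X_A$ and $X_B$ independent.

To adjust the rate, each thread has one of three modes for $A$. In the two \emph{active} modes, the digits $S=\lfloor MU\rfloor$ are taken from common randomness, and the remaining draws are private to $A$. The two modes use $M=1$ and $M=\lceil2^{a_1-a_2-z_*}\rceil$. Put $z=a_1-a_2-\log M$. Its two values are $a_1-a_2$ and a number in $[z_*-1,z_*]$, and both tend to infinity. In the \emph{idle} mode all draws are common randomness, so that $B$ can reproduce $X_A$. By Lemma~\ref{alloc}, we can make the active threads occupy the fraction $f$ of all slots, with average $z$ equal to $y/f$.

\subsubsection{Entropy estimates}
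\begin{lemma}\label{ent}
For one block, and for either active value of $M$,
\begin{align}
H(P_1,P_2,Q_1,Q_2|X_B,S)&\le n(a_2+z+\epsilon),\label{i}\\
H(P_1)+H(Q_1|Q_2,P_1,X_B,S)&\le n(z+\epsilon),\label{ii}\\
H(P_2)+H(Q_2|Q_1,X_B)&\le n(a_2+\epsilon),\label{iii}\\
H(K_A|T_A,S)&\ge n(a_2+z-\epsilon).\label{iv}
\end{align}
Moreover, each of the following is at most $n\epsilon$:
\begin{equation}\label{v}
H(T_A|Y_1),\quad H(T_A,K_2|Q_1,X_B),\quad H(V_1|Q_1,\mH V_1),\quad H(P_1,P_2,Q_1,Q_2|X_A,X_B).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Per symbol, $(E_i-\bar E_i)/q$ is an integer with second moment at most $4\mathbb EE_i^2/q^2$, which is at most an absolute constant times $\delta^2$. These integers determine $Q_i-Q(V_i)$ when $\hat E_i=\bar E_i$. Otherwise they leave $O(q)$ possibilities per coordinate, and this event has vanishing probability. Thus $H(Q_i-Q(V_i))\le n\epsilon$, and we may replace $Q_i$ by $Q(V_i)$ throughout. This settles the third term of (\ref{v}).

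By (\ref{V}), $(Q_1,X_B)$ gives a symbolwise estimate of $h_{a1}X_A$ with bounded mean square error. Hence it gives estimates of $G$, $\xi_1Y_1$ and $\xi_2Y_2$ whose mean square errors tend to zero. The variables $\xi_1Y_1/\delta$ and $\xi_2Y_2/\delta$ are uniform modulo 1, since they contain the independent summands $h_{a2}X_A/\delta$ and $h_{b1}X_B/\delta$. Rounding the estimates therefore recovers $K_1$ and $K_2$ up to integer errors that tend to zero in $L^2$. The label is recovered with vanishing error probability. Since $V_2=K_B+K_1$, we obtain
\begin{equation}\label{small}
H(T_A,K_1,K_2,P_1,P_2,Q_2|Q_1,X_B)\le n\epsilon .
\end{equation}
The same argument applies with $(X_A,X_B)$ in place of $(Q_1,X_B)$. Also $Y_1/h_{a1}-G\to0$ in $L^2$, because $\gamma_{b1}/\gamma_{a1}\to0$. This proves (\ref{v}). It also proves (\ref{iii}), as $H(P_2)\le k\log q\le na_2$ for all late channels.

Next we show that
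\begin{equation}\label{count}
H(Q_1|K_1,X_B,S)\le nz-k\log q+n\epsilon .
\end{equation}
Work per symbol. Given $K_1$, the output $Y_1$ lies in an interval $\mathcal I$ of length $\delta/|\xi_1|$. Given $(X_B,S)$, the signal $Y_1-Z_1$ lies in a periodic set $\mathcal P$ of period $\delta/|\xi_1|$, with one interval of length $\delta/(M|\xi_1|)$ per period. So $Y_1-Z_1$ is within $|Z_1|$ of $\mathcal I\cap\mathcal P$ or of an endpoint of $\mathcal I$. By (\ref{V}), $V_1$ has bounded expected distance from a known set $\mathcal S$. This set consists of at most four intervals, of total length $\ell=1/(M|\xi_1|)=2^{z+o(1)}$.

The weights $2^{-\mathrm{dist}(v,\mathcal S)/\sqrt\ell}$, $v\in\mathbb Z$, sum to at most $\ell+O(\sqrt\ell)$. Gibbs' inequality with these weights gives $H(V_1|K_1,X_B,S)\le z+o(1)$. For $\lfloor V_1/q\rfloor$, the same argument gives $z-\log q+o(1)$. Summing over the coordinates proves (\ref{count}).

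The triple $(Q_2,P_1,X_B)$ determines $\mH V_2=\mH K_B+P_1$, hence $V_2$, and hence $K_1$. So (\ref{count}) implies (\ref{ii}). The second moment of $K_1-[\xi_1h_{b1}X_B]$ gives $H(K_1|X_B)\le n(a_2+\kappa+o(1))$. Adding (\ref{count}) and (\ref{small}) proves (\ref{i}). Finally, per symbol,
\[
H(K_A)\ge h\big((1-\xi_1\xi_2)h_{a1}X_A/\delta\big)\ge a_1+\kappa-o(1).
\]
Subtracting $k\log q+n\log M$ from the entropy of the block proves (\ref{iv}).
\end{IEEEproof}

\subsubsection{Forwarding and the achieved rate}
Run $N+1$ frames, with $n$ and $N$ fixed while $m\to\infty$. The side message to $R_1$ is a Slepian--Wolf description of the labels $T_A^t$ of all threads, given $Y_1^t$. By (\ref{v}), its rate is $\epsilon$. It is sent in extra slots of state 1, just after state 14.

In frame $t$, let $W_i$ consist of $(P_i^t,Q_i^{t-1})$ for all threads, together with the direct packets that $R_i$ decoded in frame $t-1$. At this point $B$ knows $X_B^{t-1}$, $X_B^t$, $P_1^{t-1}$, $P_2^{t-1}$, the common randomness and its own packets. Its list consists of the conditionally typical values for the threads, combined with all values of $A$'s packets. The threads are independent and of finitely many types, so the list sizes are governed by conditional entropies.

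An active thread contributes at most the left side of (\ref{ii}) to $mr_1$, and at most that of (\ref{iii}) to $mr_2$. Its contribution to $mr_{12}$ is at most
\[
H(P_1^t,P_2^t|X_B^t,S^t)+H(Q_1^{t-1},Q_2^{t-1}|P_1^{t-1},P_2^{t-1},X_B^{t-1},S^{t-1}).
\]
This equals the left side of (\ref{i}), since all blocks have the same law. An idle thread contributes at most $n\epsilon$, by (\ref{v}). Therefore
\[
r_1\le y+x_1+\epsilon\le c_1+\epsilon,\qquad
r_2\le fa_2+x_2+\epsilon\le c_2+\epsilon,\qquad
r_{12}\le R_a+\epsilon\le c_{12}+\epsilon .
\]
Extra slots of state 13 absorb the excess, and Lemma~\ref{fwd} applies. All the extra slots together form a fraction $\epsilon/\min(a_2,b_1)$ of the frame. Since the ratios of the link capacities are bounded, they cost only $\epsilon$ in rate.

Now consider one active thread. Let $\omega$ be the private draws of $A$, and let $\Omega$ consist of the common randomness and the draws of $B$. Write $\mathbf P$ and $\mathbf Q$ for the forwarded variables of blocks $1,\dots,N$, and let $\mathbf K=(K_A^1,\dots,K_A^{N-1})$. Then
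\[
I(\omega;\mathbf P,\mathbf Q|\Omega)\ge H(\mathbf K|\Omega)-H(\mathbf K,\mathbf P|\omega,\Omega)-H(\mathbf K|\mathbf P,\mathbf Q,\Omega).
\]
We bound the three terms in turn.
\begin{itemize}
\item Given $(T_A^t,S^t)$, the block $X_A^t$ is independent of $\Omega$ and of the earlier blocks. By (\ref{iv}), the first term is at least $(N-1)n(a_2+z-\epsilon)$.
\item The draws, the common randomness and the earlier syndromes determine $(X_A^t,X_B^t)$. By (\ref{v}), the second term is at most $Nn\epsilon$.
\item The pair $(\mathbf P,\Omega)$ determines $X_B^1,\dots,X_B^N$. Up to the equivocations in (\ref{v}), $Q_1^{t+1}$ then gives $T_A^{t+1}$, and hence $\mH V_1^t$. Together with $Q_1^t$, this gives $V_1^t$ and $K_2^t$, and hence $K_A^t$. The third term is at most $Nn\epsilon$.
\end{itemize}

The threads are thus independent channels from $\omega$ to $(\mathbf P,\mathbf Q,\Omega)$. Let the message of $A$ select the private draws of all its active threads from a random codebook, and likewise for $B$. Averaged over the codebooks, the process has exactly the law analyzed above. By the channel coding theorem, as $m\to\infty$ and then $N\to\infty$, the threads carry the rate $fa_2+y-\epsilon$. With the direct packets, the total is $R_a-\epsilon$, and in the mirror direction it is $R_b-\epsilon$. The estimates are uniform over the pairs in $\mathcal O$, which proves Theorem~\ref{asym}.\hfill$\blacksquare$

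\section{Comparisons}
Take $\gamma_{a2}=\gamma_{b1}=1$ and $\gamma_{a1}=\gamma_{b2}=15$. Theorem~\ref{exact} gives a sum capacity of exactly 1 bit. Time-sharing between one-way protocols gives at most $0.8$ bit, because $0.8\cA_1+0.2\cA_2\le0.8$ for every schedule, and likewise for $B$.

For the remaining comparisons, let $\gamma_{ai}=P^{\bar a_i}$ and $\gamma_{bi}=P^{\bar b_i}$, with fixed positive exponents and $P\to\infty$. Theorem~\ref{asym} shows that the gap vanishes if $\min(\bar a_1,\bar b_2)>\max(\bar a_2,\bar b_1)$. Some condition of this kind is necessary.

\begin{corollary}\label{loose}
If $\bar a_1\ge\bar b_1>\bar b_2$ and $\bar a_1\bar a_2<\bar b_1\bar b_2$, the gap is bounded away from zero as $P\to\infty$.
\end{corollary}
\begin{IEEEproof}
The hypotheses imply $\bar a_2<\bar b_2$. Put $L=\frac12\log P$. Let $\bar\cA_j,\bar\cB_j$ be the cut values in which each link capacity is replaced by its exponent, and each two-link term by the larger exponent. Then $L\bar\cA_j\le\cA_j\le L\bar\cA_j+o(1)$, and likewise for $B$. Let $\mu^*$ be the schedule with $\mu_5^*=\mu_6^*=0$ and
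\[
\frac{\mu^*_{13}}{\mu^*_{14}}=\frac{\bar b_1}{\bar a_1},\qquad
\frac{\mu^*_2}{\mu^*_{14}}=\frac{\bar a_1-\bar b_1^2/\bar a_1+\bar a_2(\bar a_1/\bar b_2-1)}{\bar b_1-\bar a_1\bar a_2/\bar b_2},\qquad
\mu^*_1=(\mu^*_{14}+\mu^*_2)\frac{\bar a_2}{\bar b_2}.
\]
All these quantities are positive. Substitution shows that $\bar\cA_0=\bar\cA_1=\bar\cA_3=:d_a$ and $\bar\cB_0=\bar\cB_3=:d_b>0$, and that the other cuts are no smaller. So $(Ld_a,Ld_b)\in\mathcal O$. Define the positive weights
\[
u=\frac{\bar a_2+2\bar b_1-\bar b_2}{\bar a_1-\bar a_2},\qquad
v=\frac{\bar b_2-\bar a_2}{\bar b_1},\qquad v'=(u+1)\frac{\bar a_2}{\bar a_1}.
\]
In $u\bar\cA_0+\bar\cA_1+\bar\cA_3+v\bar\cB_0+v'\bar\cB_3$, the coefficients of $\mu_1,\mu_2,\mu_{13},\mu_{14}$ all equal $u\bar a_1+\bar b_2$. The coefficients of $\mu_5$ and $\mu_6$ are strictly smaller. Evaluating at $\mu^*$ gives $(u+2)d_a+(v+v')d_b=u\bar a_1+\bar b_2$.

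Suppose that the gap tends to zero along a subsequence. Apply Theorem~\ref{outer} to the achievable pair $(Ld_a-o(1),Ld_b-o(1))$. The weighted sum above forces $\mu_5,\mu_6\to0$. It also forces the slacks of $\cA_0,\cA_1,\cA_3,\cB_0$ in (\ref{cut}) to tend to zero. Then $R_b\le\cB_0$ gives $\liminf\mu_{14}\ge d_b/\bar b_1>0$. Since $\lambda\to0$ and $\eta\to0$, this contradicts (\ref{new}).
\end{IEEEproof}

For the sum rate, no particular ordering of the links is needed.

\begin{corollary}\label{sum}
If the four exponents are distinct, the sum capacity is
\[
\min\{\max(a_1,a_2),\ \max(b_1,b_2),\ a_1+b_2,\ a_2+b_1\}+o(1).
\]
\end{corollary}
\begin{IEEEproof}
The converse follows from the sums $\cA_0+\cB_3$, $\cA_3+\cB_0$, $\cA_2+\cB_2$ and $\cA_1+\cB_1$. If the two strongest links have no node in common, apply Theorem~\ref{asym}, relabeling the relays if necessary, to the schedule $\mu_{13}=\mu_{14}=\frac12$.

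Otherwise, assume by symmetry that $b_i=\max(b_1,b_2)<\max(a_1,a_2)$. Then $a_i>b_i$, since otherwise the two strongest links would have no node in common. Use $R_i$ alone, listening half of the time. The lattice scheme of \cite{Nam} supports uplink rates $[\frac12\log(\gamma/(\gamma_{ai}+\gamma_{bi})+\gamma)]^+$ for $\gamma=\gamma_{ai},\gamma_{bi}$, and downlink rates equal to the link capacities. Each terminal therefore obtains $b_i/2-o(1)$.
\end{IEEEproof}

\section{Conclusions}
We have shown that the cut-set bound of \cite{PBT} can be approached on one open set of SNR exponents and cannot on another. When each terminal is strongly linked to a different relay, state 14 combined with feedback from the terminals gives the exact sum capacity under the condition of Theorem~\ref{exact}. It gives the whole region within a vanishing gap under the conditions of Theorem~\ref{asym}. For the exponents of Corollary~\ref{loose}, the new constraint (\ref{new}) rules out a vanishing gap for every protocol in the model.

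The whole region for the other orderings of the links remains open. So does the case in which the two links of a terminal have comparable gains, where beamforming matters. Random schedules and power allocation across states are outside the model treated here.

\end{document}
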